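# Sharp Multi-Step Error Bounds for Convex-Potential Flow Matching of Compactly Supported Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with a time-dependent convex potential is meant to produce one model that can be sampled in one step or in many. Its loss is measured on the training interpolation, whereas a multi-step sampler visits points of its own. Existing guarantees bridge this gap with bounds on derivatives of the learned velocity. We determine what convexity alone guarantees.

Consider any coupling of two distributions on $[0,1]^d$ whose source has density at most $M$. Let $L$ be the flow matching loss on the time grid of the $N$-step Euler sampler. For every convex potential, the mean error of the sampler, truncated at one, is at most $C(d^4M^2N^{2d-1}L)^{1/3}$. Neither the model nor the target needs any regularity.

For $d\ge2$ and $N\ge300d^2$, this rate is sharp in both $L$ and $N$, up to constants depending on $d$. It is attained with the optimal coupling, an exact one-step map, and equally small Hamilton–Jacobi and consistency losses.

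The dependence on $N$ can be removed. For the uniform source and the optimal coupling, a convex potential with bounded gradient and Hessian at most $I/t$ has truncated squared error $O(d^{5/4}\sqrt L)$ for all $N$. The exponent $1/2$ is optimal, and no bound uniform in $N$ holds if $I/t$ is replaced by $KI/t$ with $K>1$.

## 1 Introduction

Optimal transport (OT) selects, among all maps between two distributions, the one that moves mass the least. Its trajectories are straight. This makes it attractive for generative modeling, since a straight flow gives the same result whether it is integrated in one step or in many.

**Flow matching (FM)** regresses a velocity field on the segments joining paired source and target samples [LCB+23]. Minibatch OT improves the pairing [TFM+24]. **Optimal flow matching** restricts the regression to straight flows generated by a convex potential, at the price of an inner optimization [KMGK24].

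**Consistent optimal transport flow matching (COFM)**, due to Song, Wang and Sun [SWS25], avoids the inner optimization. It learns a potential $\Psi(t,x)$ that is convex in $x$, and it penalizes either a Hamilton–Jacobi (HJ) residual or a pushforward consistency error. Its authors report that convexity stabilizes the learned transport and that additional Euler steps improve the samples. Their error bound concerns only the one-step map, and it assumes a bounded Hessian and strong convexity.

This leaves a basic question: does a small loss make the *multi-step* sampler accurate? After one step, the sampler may occupy a region that the loss never sees. For unconstrained networks the answer is therefore negative [Zho26]. Uniform Hessian bounds do not settle the question either, because the OT map from a cube to a target with disconnected support is discontinuous.

We answer the question for distributions on the unit cube, with errors truncated at one. Our main results are as follows.

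- **Convexity alone suffices.** For a source of bounded density and any coupling, the $N$-step error is $O((N^{2d-1}L)^{1/3})$, where $L$ is the loss on the sampler's grid. There are versions for the empirical loss and for the early-stopped ODE (Theorems 3.1 and 3.2).
- **The rate is sharp, and the HJ penalties do not improve it.** For $d\ge2$ and $N\ge300d^2$, a model can have an exact one-step map and total COFM loss $O_d(N^{1-2d})$, while almost every $N$-step sample lies at distance one from the target (Theorem 3.3).
- **One further inequality removes the dependence on $N$.** The exact OT potential also satisfies $\nabla^2\Psi\preceq I/t$. For the uniform source and the optimal coupling, imposing this inequality and a bounded gradient gives squared error $O(d^{5/4}\sqrt L)$ for every target on the cube (Theorem 3.4).

Section 2 recalls the background and the closest work. Section 3 states the results, Section 4 gives examples that delimit them, and Section 5 discusses limitations. The theorems are proved in Appendix A.

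## 2 Preliminaries and related work

### 2.1 Optimal transport and Hamilton–Jacobi background

Write $Q=[0,1]^d$ and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes universal constants, and $C_d,c_d$ denote positive constants depending only on $d$.

Let $\mu_0,\mu_1$ be probability measures on $Q$, with $\mu_0$ absolutely continuous. By Brenier's theorem, their optimal coupling for the quadratic cost is $X_1=T^*(X_0)$, where $T^*=\nabla\Psi^*$ for a finite convex function $\Psi^*$ on $\mathbb R^d$. Conversely, the gradient of a convex function is optimal from $\mu_0$ to its image [Vil09]. We write $\mathcal W_2$ for the usual quadratic Wasserstein distance.

With $\bar\Psi^*$ the convex conjugate of $\Psi^*$, the Hopf formula gives the dynamic potential
$$
\Psi^{\rm OT}(t,x)=\max_{y\in Q}\Big\{\langle x,y\rangle-(1-t)\bar\Psi^*(y)-\tfrac t2|y|^2\Big\}.\tag{1}
$$
It is convex in $x$, and $\nabla\Psi^{\rm OT}(t,(1-t)X_0+tX_1)=X_1$. For $t>0$ it is the conjugate of a $t$-strongly convex function on $Q$. Its gradient is therefore $Q$-valued and $(1/t)$-Lipschitz, whatever the target. This proximal structure is also studied in [FHB+26].

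### 2.2 Flow matching with convex potentials

A *convex model* is a function $\Psi$ on $[0,1)\times\mathbb R^d$ that is finite and convex in $x$. Where it is not differentiable, $\nabla\Psi$ denotes any Borel choice of subgradient. Following [SWS25], put
$$
\psi=\frac{\Psi-|x|^2/2}{1-t},\qquad v=\nabla\psi=\frac{\nabla\Psi-x}{1-t},\qquad T_1=\nabla\Psi(0,\cdot).
$$
For a coupling $(X_0,X_1)$, let $X_t=(1-t)X_0+tX_1$ and $\widetilde X_t=(1-t)X_0+tT_1(X_0)$. The three COFM losses are
$$
\begin{aligned}
\mathcal L_{\rm FM}&=\int_0^1\mathbb E|v(t,X_t)-(X_1-X_0)|^2\,dt,\\
\mathcal L_{\rm res}&=\int_0^1(1-t)^2\,\mathbb E\big|(\partial_t\psi+\tfrac12|\nabla\psi|^2)(t,X_t)\big|^2dt,\\
\mathcal L_{\rm pf}&=\int_0^1(1-t)^\kappa\,\mathbb E|\nabla\Psi(t,\widetilde X_t)-T_1(X_0)|^2dt,\qquad\kappa\ge0 .
\end{aligned}
$$
The weighted and truncated versions implemented in [SWS25] are no larger than these.

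### 2.3 Stability of learned flows

Wasserstein guarantees for FM usually rest on Grönwall's inequality and a Lipschitz or upper one-sided Lipschitz bound on the learned field [BDD24, Ste26]. The total variation theory of [LWCC24] instead requires an accurate Jacobian. For Sobolev fields, Crippa and De Lellis [CDL08] give logarithmic stability, which Cont [Con26] applies to learned scores.

Convexity of $\Psi$ gives the opposite one-sided bound, $\nabla v\succeq-I/(1-t)$, which allows trajectories to separate arbitrarily fast. This is the expansive regime of [BJM05, LS23]. Lions and Seeger prove existence, uniqueness and stability of its forward flow, but we are not aware of a rate. From this theory we take the idea of working with the backward flow, which is Lipschitz.

The closest quantitative result is due to Carlier, Delalande and Mérigot [CDM24]. They prove that pushforward by the gradient of *one* Lipschitz convex function is $1/3$-Hölder in $\mathcal W_2$ at a compactly supported measure of bounded density. Applying this once per step gives an exponent that decays geometrically in $N$. We keep the exponent $1/3$ for every $N$ and find the exact power of $N$ in the constant.

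Our final use of Markov's inequality follows [CDM24]. Their main estimate integrates the Laplacian of the potential, which is unavailable for a composition of gradients. We replace it by a volume argument, related to the fact that the inverse of a Lipschitz homeomorphism has locally bounded variation [CHM10].

## 3 Method and main results

### 3.1 Problem setup

Let $t_k=k/N$. The Euler sampler is
$$
x_{k+1}=x_k+\tfrac1Nv(t_k,x_k),\qquad T_N(x_0):=x_N=\nabla\Psi(t_{N-1},x_{N-1}).
$$
For $N=1$ it is the one-step map $T_1$. Since we assume no regularity in time, we evaluate the FM loss at the times that the sampler uses:
$$
L_N=\frac1N\sum_{k=0}^{N-1}\mathbb E\,\epsilon_k^2,\qquad \epsilon_k=|v(t_k,X_{t_k})-(X_1-X_0)| .
$$

A rescaling turns each Euler step into an expanding map. Set
$$
\tau_k=\frac N{N-k}\ \ (k<N),\qquad \tau_N=N+\frac Nd,\qquad h_k=\tau_{k+1}-\tau_k,\qquad D_k(u)=\nabla\Psi(t_k,u/\tau_k).
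$$
The value $\tau_N$ is auxiliary. For a sampler input $Z$, define
$$
u_0=Z,\qquad u_{k+1}=u_k+h_kD_k(u_k),\qquad U_k=X_0+(\tau_k-1)X_1 .\tag{2}
$$
Direct substitution gives $u_k=\tau_kx_k$ and $U_k=\tau_kX_{t_k}$ for $k<N$. Consequently,
$$
\epsilon_k=\tau_k|D_k(U_k)-X_1|,\qquad T_N(Z)-X_1=\frac dN\big[(u_N-U_N)-(u_{N-1}-U_{N-1})\big].\tag{3}
$$

### 3.2 Backward maps and a volume estimate

Call $B:\mathbb R^d\to\mathbb R^d$ *admissible* if it is $1$-Lipschitz and the preimage of every compact connected set is compact and connected. Compositions of admissible maps are admissible. So are $1$-Lipschitz homeomorphisms of $\mathbb R^d$.

**Lemma 3.1 (Backward maps).** *The resolvent $(I+\partial f)^{-1}$ of a finite convex function $f$ is admissible. For a convex model and $0\le n\le N$, there is an admissible map $B_n$ such that*
$$
B_n(u_n)=Z,\qquad |B_n(U_n)-X_0|\le\eta:=\sum_{k<N}\frac{h_k}{\tau_k}\epsilon_k .
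$$
*Moreover, $\mathbb E\eta^2\le3NL_N$.*

*Proof.* The map $J=(I+\partial f)^{-1}$ is the proximal map of $f$, so it is everywhere defined and $1$-Lipschitz. Its fibers $x+\partial f(x)$ are nonempty, convex and locally bounded. Thus $J^{-1}(K)$ is compact whenever $K$ is compact.

Suppose that $J^{-1}(K)$ splits into two disjoint nonempty compact sets. Each fiber lies in one of them, so their images split $K$ in the same way. Hence $J$ is admissible.

Let $J_k$ be the resolvent of $u\mapsto h_k\tau_k\Psi(t_k,u/\tau_k)$, so that $J_k(u+h_kD_k(u))=u$ for all $u$. Put $B_0=I$ and $B_n=J_0\circ\dots\circ J_{n-1}$. Then $B_n(u_n)=Z$, and
$$
|B_{k+1}(U_{k+1})-B_k(U_k)|\le\big|J_k(U_{k+1})-J_k(U_k+h_kD_k(U_k))\big|\le h_k|X_1-D_k(U_k)| .
$$
Summing over $k$ and using (3) gives the bound by $\eta$. Finally, $\sum_k(h_k/\tau_k)^2\le\pi^2/6+d^{-2}\le3$, and the Cauchy–Schwarz inequality bounds $\mathbb E\eta^2$. ∎

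The sampler's endpoint and the correct endpoint are therefore close after being sent backward. The next lemma shows that they are usually close to begin with.

**Lemma 3.2 (Volume estimate).** *Let $B$ be admissible and $M,S\ge1$. Let $U,V$ be random vectors such that $U\in[0,S]^d$ and $B(V)$ has density at most $M$. For every $r>0$,*
$$
\mathbb E\Big[1\wedge\frac{d\,|V-U|}{S}\ ;\ |B(V)-B(U)|\le r\Big]\le2e^5d^2MS^{d-1}r .
$$

*Proof.* Put $\rho=dr$. We may assume $\rho\le S/d$, since otherwise the right side exceeds one. Let $\ell=(S/d)\wedge|V-U|$, and work on the event $A=\{|B(V)-B(U)|\le r\}$.

The preimage of the segment from $B(U)$ to $B(V)$ is connected and contains $U$ and $V$. It therefore contains a point at distance $2\rho i$ from $U$ for each integer $0\le i\le\ell/(2\rho)$.

The open balls of radius $\rho$ around these points are disjoint, and there are at least $\ell/(2\rho)$ of them. They lie in $W=[-2S/d,\,S+2S/d]^d$, and $B$ maps them to within $\rho+r$ of $B(V)$. With $\omega_d$ the volume of the unit ball, this gives
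$$
\omega_d\rho^d\,\frac{\ell}{2\rho}\,\mathbf 1_A\le\int_W\mathbf 1\{|B(w)-B(V)|\le\rho+r\}\,dw .
$$
The expectation of the right side is at most $|W|M\omega_d(\rho+r)^d$. Since $|W|\le e^4S^d$ and $(1+r/\rho)^d\le e$, we obtain $\mathbb E[\ell;A]\le2e^5drMS^d$. Multiplying by $d/S$ finishes the proof. ∎

### 3.3 Error bounds from convexity alone

**Theorem 3.1 (Multi-step error).** *Let $(Z,X_0,X_1)$ have any joint law such that $X_0,X_1\in Q$ and $Z$ has density at most $M$, where $M\ge1$. For every convex model and every $N\ge1$,*
$$
\mathbb E\big[1\wedge|T_N(Z)-X_1|\big]\le C\Big(d^4M^2N^{2d-2}\big(NL_N+\mathbb E|Z-X_0|^2\big)\Big)^{1/3}.\tag{4}
$$

The truncated squared error obeys the same bound. Three choices of the joint law are of particular interest.

- With $Z=X_0$ and the optimal coupling, (4) bounds the distance from $T_N$ to the Brenier map by $C(d^4M^2N^{2d-1}L_N)^{1/3}$.
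- With $Z=X_0$ and $X_1=T_1(X_0)\in Q$, the quantity $L_N$ is the grid version of $\mathcal L_{\rm pf}$ with weight $(1-t)^{-2}$. Thus (4) certifies agreement between one-step and multi-step sampling.
- With $(X_0,X_1)$ uniform on a finite training set and $Z\sim\mu_0$ optimally coupled to $X_0$, (4) controls the error on fresh inputs by the *empirical* loss and the $\mathcal W_2$ error of the source sample. The size of the network plays no role.

The same argument applies in continuous time.

**Theorem 3.2 (ODE error).** *Let $0<\delta<1$. Let $\Psi$ be a convex model whose gradient is continuous on $[0,1-\delta]\times\mathbb R^d$ and Lipschitz in $x$ there, with an arbitrary constant. Let $F_t$ be the flow of $v$. If $Y$ is a random absolutely continuous curve in $Q$ and $Y_0$ has density at most $M$, then*
$$
\mathbb E\big[1\wedge|F_{1-\delta}(Y_0)-Y_{1-\delta}|\big]\le C\Big(d^4M^2\delta^{1-2d}\;\mathbb E\!\int_0^{1-\delta}|v(t,Y_t)-\dot Y_t|^2dt\Big)^{1/3}.
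$$

The Lipschitz constant serves only to define the flow and does not enter the bound. For $Y_t=X_t$, the expectation on the right is at most $\mathcal L_{\rm FM}$.

### 3.4 Sharpness in the presence of the HJ penalties

The next theorem shows that both exponents in these bounds are exact.

**Theorem 3.3 (Matching lower bound).** *Let $d\ge2$, $N\ge300d^2$ and $\lambda>0$, and let $\mu_0$ be uniform on $Q$. There are a finitely supported $\mu_1$ on $Q$, a convex model with $\nabla\Psi\in[0,2]^d$, and a number*
$$
p\ge c_d\big(1\wedge N^{2d-1}\lambda\big)^{1/3}
$$
*such that the following hold under the optimal coupling.*

1. *$T_1=T^*$ almost everywhere, and $L_N+\mathcal L_{\rm FM}+\mathcal L_{\rm res}+\mathcal L_{\rm pf}\le\lambda$.*
2. *With probability at least $p$, the sample $T_N(X_0)$ lies at distance one from the support of $\mu_1$.*
3. *A mollification of $\Psi$ in $x$ satisfies the hypotheses of Theorem 3.2 with $\delta=1/N$ and has FM loss at most $\lambda$ on $[0,1-\delta]$. Its flow satisfies $|F_{1-\delta}(X_0)-X_{1-\delta}|\ge1/6$ with probability at least $p/2$.*

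The target is a lattice whose spacing grows by a factor of order $N$ from each coordinate to the next. Near $t=1$, the interpolation occupies thin cells separated by gaps that none of the losses sees. A very small error moves a particle out of its cell in the first coordinate. A convex potential can then carry it across part of the gap and push it out of its cell in the second coordinate, and so on through all $d$ coordinates. Only the first move is charged.

Thus the improvement with $N$ observed in [SWS25] does not follow from a small COFM loss.

**Remark 3.1.** The discrete example does not depend on the kinks of the potential. Suppose that finite convex functions $f_n$ converge pointwise to a finite $f$, that $z_n\to z$, and that $f$ is differentiable at $z$. Then subgradients of $f_n$ at $z_n$ converge to $\nabla f(z)$ [Roc70, Theorem 24.5]. Hence $L_N$ and the misplaced samples change arbitrarily little when $\Psi(t_k,\cdot)$ is approximated by smooth, strongly convex functions.

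### 3.5 Connection to optimal transport

In this subsection, $\mu_0$ is uniform on $Q$, $\mu_1$ is any law on $Q$, and
$$
\mathcal E_N=\mathbb E\big[1\wedge|T_N(X_0)-T^*(X_0)|^2\big].
$$
A small loss certifies closeness to the Brenier map even when the training coupling is not known to be optimal. For this corollary alone we use a recent stability theorem [OAI26]; see also [WW26]. It states that, for $d\ge2$, the Brenier maps from $\mu_0$ to laws $\nu,\nu'$ on a fixed compact set satisfy
$$
\|T_\nu-T_{\nu'}\|_{L^2(\mu_0)}\le C'\,\mathcal W_2(\nu,\nu')^{1/3},\tag{5}
$$
where $C'$ depends only on $d$ and that set.

**Corollary 3.1.** *Let $d\ge2$. For every coupling and every convex model with $T_1(Q)\subset[-2,2]^d$, we have $\mathcal E_N\le C_d(N^{2d-1}L_N)^{1/3}$.*

By Theorem 3.3, this rate is also sharp. Convex networks, however, enforce only one of the two Hessian bounds satisfied by (1). Enforcing both changes the answer.

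**Theorem 3.4 (A bound uniform in the number of steps).** *Let the coupling be optimal. Let $\Psi$ be a convex model such that $\nabla\Psi\in[-2,2]^d$ and $\nabla\Psi(t,\cdot)$ is $(1/t)$-Lipschitz for $t>0$. Then*
$$
\mathcal E_N\le Cd^{5/4}\sqrt{L_N}\qquad\text{for every }N\ge1 .
$$

By (1), this class contains an exact model for every target. Grönwall's inequality alone does not give the theorem, because $1/t$ is not integrable at zero. The proof uses convexity for the initial steps and the upper Hessian bound for the remaining ones.

## 4 Examples

The examples have $d=1$, the uniform source and the optimal coupling. They extend to any $d$ by sending the other coordinates to zero.

### 4.1 Convexity cannot be dropped from Theorem 3.1

We adapt the rounding example of [LWCC24]. Take $N=2$ and $T^*(x)=x$, and let $R$ round to a grid of mesh $a$. Put $v(0,x)=2(R(x)-x)$. Let $v(\frac12,\cdot)$ take values in $[0,2]$, equal $2$ on the grid, and vanish outside a set of measure $a$. Then $L_2=O(a)$, while $T_2=R+1$.

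### 4.2 The exponent in Theorem 3.4 is optimal

Let $T^*=\mathbf 1_{\{x>1/2\}}$, $0<p\le1/4$ and $N\ge1/p$. Take the exact model for a shifted threshold:
$$
\nabla\Psi(0,x)=\mathbf 1_{\{x>1/2-p\}},\qquad \nabla\Psi(t,x)=1\wedge\frac{\big(x-(1-t)(\frac12-p)\big)_+}{t}.
$$
Its trajectories are straight, so $T_N=T_1$ and $\mathcal E_N=p$. The error $\epsilon_k$ vanishes unless $X_0\in(\frac12-p,\frac12]$, and there it is at most $(1-t_k)^{-1}\wedge(p/t_k)$. Splitting the sum at $k=Np$ gives $L_N\le6p^2$.

### 4.3 The Hessian threshold in Theorem 3.4 is exact

Fix $K>1$ and $0<b<1$, and let $T^*=0$. Write $s_k=\tau_k-1$, and let $j$ be the first index with $s_j\ge2/b$. For large $N$ we have $s_j\le3/b$. Define
$$
D_k\equiv b\quad(k<j),\qquad D_k(u)=1\wedge\frac{K(u-1)_+}{s_k}\quad(k\ge j).
$$
Then $\nabla\Psi(t_k,\cdot)$ is nondecreasing and $(K/t_k)$-Lipschitz. Since $U_k=X_0\le1$, only the first $j$ steps contribute to the loss, and $L_N\le b^2s_j\le3b$.

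The sampler satisfies $u_j\ge2$, so $z_k=K(u_k-1)/s_k$ satisfies $z_j\ge b/3$. For $j\le k\le N-2$, as long as $z_k<1$,
$$
z_{k+1}=z_k\Big(1+(K-1)\frac{h_k}{s_{k+1}}\Big)\ge z_k\Big(1+\frac{K-1}{N-k}\Big).
$$
Once $z_k\ge1$, it remains so. Since $N-j=N/\tau_j\to\infty$, the product of these factors diverges. Thus $T_N\equiv1$ and $\mathcal E_N=1$ for large $N$, although $b$ is arbitrarily small.

## 5 Conclusion

For distributions on the cube with bounded source density, convexity of a time-dependent potential converts training loss into sampling accuracy without any bound on derivatives. For fixed $d\ge2$ and large $N$, the worst-case truncated error is of order $(1\wedge N^{2d-1}L_N)^{1/3}$, and the COFM penalties do not improve it. For the uniform source and the optimal coupling, adding a bounded gradient and the inequality $\nabla^2\Psi\preceq I/t$ gives a guarantee that is uniform in $N$ and polynomial in $d$.

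These are worst-case results, and they do not describe which models training finds. The hard target depends on $N$ and on the loss level. The constants in the upper and lower bounds differ by a factor depending on $d$, and we do not claim that $d^{5/4}$ is optimal. The loss is also small only when the coupling is close to optimal.

Natural next steps are unbounded sources and architectures that enforce both Hessian bounds.

## Appendix A Proofs of Theorems

### Proof of Theorem 3.1

Let $\xi=|Z-X_0|+\eta$. By Lemma 3.1,
$$
|B_n(u_n)-B_n(U_n)|\le\xi,\qquad \mathbb E\xi^2\le E:=6\big(NL_N+\mathbb E|Z-X_0|^2\big).
$$
Put $S=\tau_N$. Then $U_n\in[0,S]^d$, $S\le2N$ and $S^{d-1}\le eN^{d-1}$. By (3),
$$
1\wedge|T_N(Z)-X_1|\le2\sum_{n\in\{N-1,N\}}1\wedge\frac{d\,|u_n-U_n|}{S}.
$$
On $\{\xi\le r\}$, apply Lemma 3.2 with $B=B_n$, $V=u_n$ and $U=U_n$. On the complement, use Markov's inequality. This gives
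$$
\mathbb E\big[1\wedge|T_N(Z)-X_1|\big]\le8e^6d^2MN^{d-1}r+\frac E{r^2}.
$$
Take $r=(E/(d^2MN^{d-1}))^{1/3}$, or let $r\downarrow0$ if $E=0$. ∎

### Proof of Theorem 3.2

Let $x_t$ solve the ODE, let $y_t$ be absolutely continuous, and put $\Delta_t=(x_t-y_t)/(1-t)$. Then
$$
\dot\Delta_t=\frac{\nabla\Psi(t,x_t)-\nabla\Psi(t,y_t)}{(1-t)^2}+\frac{v(t,y_t)-\dot y_t}{1-t}.
$$
By convexity, the first term has nonnegative inner product with $\Delta_t$. With $S=1/\delta$, it follows that
$$
|x_0-y_0|\le S|x_{1-\delta}-y_{1-\delta}|+\int_0^{1-\delta}\frac{|v(t,y_t)-\dot y_t|}{1-t}\,dt .\tag{6}
$$
Applying (6) to two solutions shows that the homeomorphism $B(u)=F_{1-\delta}^{-1}(\delta u)$ is $1$-Lipschitz, and hence admissible.

Put $V=SF_{1-\delta}(Y_0)$ and $U=SY_{1-\delta}$, so that $B(V)=Y_0$. Let $L$ be the expectation on the right side of the theorem. Apply (6) to $Y$ and to the solution ending at $Y_{1-\delta}$. The Cauchy–Schwarz inequality then gives $\mathbb E|B(U)-B(V)|^2\le SL$.

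Lemma 3.2 and Markov's inequality bound the error by $2e^5d^2MS^{d-1}r+SL/r^2$. Optimizing in $r$ proves the theorem. ∎

### Proof of Theorem 3.3

**Step 1: the model.** Write $\sigma=1-t$ and $m=\lfloor N/(300d^2)\rfloor\ge1$. Let $p$ be the largest reciprocal of a positive integer such that $Np^3m^{-2d}\le\lambda$. Since $m\ge N/(600d^2)$, the required lower bound on $p$ holds with $c_d=\frac12(600d^2)^{-2d/3}$.

Set $a_j=p\,m^{j-d}$ for $0\le j\le d$. Each $1/a_j$ is an integer, and $Npa_0^2\le\lambda$. Put
$$
\mathbf a=(a_1,\dots,a_{d-1},0),\qquad \Lambda=\prod_{j=1}^{d-1}\{a_j,2a_j,\dots,1\}\times\{0\}.
$$
Define $2d$ convex functions of $q\in\mathbb R^d$:
$$
\begin{aligned}
f_1&=\tfrac{a_0}8(q_1+q_d+2p\sigma)_+,& f_{2j-1}&=\tfrac{a_{j-1}}8(q_{j-1}+q_j)_+\quad(2\le j\le d),\\
f_{2j}&=\tfrac{a_j}8(q_j)_+\quad(1\le j<d),& f_{2d}&=(q_d)_+ .
\end{aligned}
$$
Let $\theta_i=1-(2d+1-i)/N$, for $1\le i\le 2d$, be the last $2d$ times used by the sampler. Put $\beta_i(t)=(1-N|t-\theta_i|)_+$ and $\varphi_t=\sum_i\beta_i(t)f_i$.

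The function $\varphi_t$ vanishes for $\sigma\ge1/8$. Because $\sum_i\beta_i\le1$, its subgradients lie in $[0,1]^d$, and their $j$-th coordinate is at most $a_j/8$ for $j<d$.

With $\mathbf e_d$ the last basis vector, the model is
$$
\Psi(t,x)=\max_{y\in\Lambda}\Big\{\langle x,y\rangle-\tfrac12|y|^2+\tfrac\sigma2\langle\mathbf a,y\rangle+\varphi_t(x-y-\sigma\mathbf e_d)\Big\}.\tag{7}
$$
It is convex in $x$, with subgradients in $[0,2]^d$.

**Step 2: the maximizer.** Fix $y\in\Lambda$ and write $q=x-y-\sigma\mathbf e_d$. The term of $y$ in (7) minus the term of $y+z\in\Lambda$ equals
$$
\tfrac12|z|^2-\langle q+\tfrac\sigma2\mathbf a,z\rangle+\varphi_t(q)-\varphi_t(q-z).
$$
Here $z_d=0$, and each nonzero $z_j$ satisfies $|z_j|\ge a_j$. The difference is therefore at least
$$
\sum_{j<d}|z_j|\Big(\frac{a_j}2-\Big|q_j+\frac{\sigma a_j}2\Big|-\frac{a_j}8\Big),
$$
and the term $a_j/8$ is absent when $\varphi_t=0$. Hence $y$ is the unique maximizer in each of the following cases:

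- (a) $\varphi_t=0$, and $-\sigma a_j<q_j<0$ for all $j<d$;
- (b) $\sigma\le1/8$, and $-\sigma a_j\le q_j\le a_j/8$ for all $j<d$.

Near such points, $\nabla\Psi=y+\nabla\varphi_t(q)$.

Case (a) at $t=0$ shows that $T_1$ rounds $x_j$ up to a multiple of $a_j$ for $j<d$, and sets $x_d$ to zero. Define $\mu_1=(T_1)_\#\mu_0$. Since $T_1$ is the gradient of a convex function, $T_1=T^*$.

**Step 3: the losses.** Let $y=T^*(X_0)$, and use the coordinate $w=q/\sigma$. Along the interpolation $X_t$, this coordinate is constant and equal to $w^0=X_0-y-\mathbf e_d$. Almost surely, $-a_j<w^0_j<0$ for $j<d$, and $w^0_d$ is uniform on $(-1,0)$.

Thus (a) or (b) holds at every $X_t$, and $f_2,\dots,f_{2d}$ vanish nearby. In a neighborhood of $(t,X_t)$ we have $\psi=\psi^0+\chi$, where
$$
\psi^0=-\frac{|x-y|^2}{2\sigma}+\tfrac12\langle\mathbf a,y\rangle,\qquad \chi=\beta_1(t)\,\frac{a_0}8\,(w_1+w_d+2p)_+ .
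$$
The function $\psi^0$ solves $\partial_t\psi^0+\frac12|\nabla\psi^0|^2=0$. Moreover, $\nabla\psi^0(t,X_t)=X_1-X_0$ and $(\partial_t+\nabla\psi^0\cdot\nabla)w=0$. The velocity error is therefore $\nabla\chi$, and the HJ residual is
$$
\mathcal R=\beta_1'(t)\,\frac{a_0}8\,(w^0_1+w^0_d+2p)_++\tfrac12|\nabla\chi|^2 .
$$
Both vanish unless $|t-\theta_1|\le1/N$ and $w^0_d\ge-2p$. The latter event has probability at most $2p$. At these times $3/N\le\sigma\le1/8$, so
$$
|\nabla\chi|\le\frac{\sqrt2a_0}{8\sigma}\le\frac{Na_0}{16},\qquad \sigma|\mathcal R|\le\frac{Na_0}{32}+\frac{a_0^2}{64\sigma}\le\frac{Na_0}{16}.
$$
Since $\widetilde X_t=X_t$, the integrand of $\mathcal L_{\rm pf}$ is $\sigma^{\kappa+2}|\nabla\chi|^2$. Each of the four losses is thus at most
$$
2p\cdot\frac2N\cdot\Big(\frac{Na_0}{16}\Big)^2\le\frac\lambda{64}.
$$
This proves part 1.

**Step 4: the sampler.** Suppose that $w^0_d>-p$, an event of probability $p$. Then $w^0_j>-a_j$ for all $j\le d$.

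While (a) or (b) holds, (2) shows that step $k\le N-2$ adds $h_k\nabla\varphi_{t_k}$ to $w$. No coordinate of $w$ decreases. Since $(1-t_k)\sum_{l<k}h_l\le1$, we also have $-\sigma a_j<q_j\le a_j/8$ for $j<d$. By induction, (a) or (b) holds at every step.

At time $\theta_i$ we have $\varphi_{\theta_i}=f_i$. For $i<2d$, the corresponding $h_k$ is at least $N/(4d^2)\ge16m$. Call $f_i$ *active* when the argument of its positive part is positive. Since $w$ never decreases, an active function stays active. The functions now activate one another in order.

- The function $f_1$ is active from the start, because $w^0_1+w^0_d>-2p$.
- If $f_{2j-1}$ is active, its step raises $w_j$ by at least $2ma_{j-1}=2a_j$. Then $w_j\ge a_j$, so $f_{2j}$ is active.
- If $f_{2j}$ is active and $j<d$, its step raises $w_j$ by at least $2a_{j+1}$. Then $w_j+w_{j+1}\ge a_{j+1}$, so $f_{2j+1}$ is active.

Hence $f_{2d}$ is active at the last step, and $T_N(X_0)=y+\mathbf e_d$. This point is at distance one from the support of $\mu_1$, which contains $y$ and lies in $\{x_d=0\}$. This proves part 2.

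**Step 5: the ODE.** Convolve $\Psi$ in $x$ with a smooth, even probability density supported in a ball of radius $\varepsilon$. The result is convex in $x$, and its gradient is continuous and Lipschitz in $x$. By dominated convergence, its FM loss on $[0,1-1/N]$ is at most $\lambda$ for small $\varepsilon$.

Fix $X_0$ as in Step 4. Let $\varphi_t^\varepsilon$ be the mollification of $\varphi_t$, and solve
$$
\dot w=\sigma^{-2}\nabla\varphi_t^\varepsilon(\sigma w),\qquad w(0)=w^0 .
$$
Mollification preserves the bounds on $\nabla\varphi_t$. The resulting curve $y+\sigma\mathbf e_d+\sigma w$ therefore equals $X_t$ for $\sigma\ge1/8$ and satisfies (b) afterward. The margins in Step 2 are uniform along it. For small $\varepsilon$ it is thus the trajectory of the mollified model.

On the consecutive windows $|t-\theta_i|\le1/(2N)$, we have $\beta_i\ge1/2$ and $\sigma\le3d/N$. For $i<2d$, the integral of $\beta_i\sigma^{-2}$ over the window is consequently at least $N/(18d^2)\ge16m$.

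In Step 4, each function is active by a positive margin that does not depend on $\varepsilon$. For small $\varepsilon$, mollification does not change its gradient there. All other terms have nonnegative gradient coordinates. The induction of Step 4 therefore applies window by window, and $f_{2d}$ is active from time $1-3/(2N)$ onward.

By time $1-1/N$, it has raised $w_d$ by at least $\frac12(N-\frac{2N}3)=N/6$. Hence $|F_{1-1/N}(X_0)-X_{1-1/N}|\ge1/6$. For almost every $X_0$ in an event of probability $p$, this holds for all sufficiently small $\varepsilon$. Fatou's lemma gives part 3. ∎

### Proof of Corollary 3.1

We may assume $NL_N\le1$. The term $k=0$ of the loss gives $\mathbb E|T_1(X_0)-X_1|^2\le NL_N$.

The map $T_1$ is the Brenier map to $\nu=(T_1)_\#\mu_0$, and $\mathcal W_2^2(\nu,\mu_1)\le NL_N$. By (5), $\|T_1-T^*\|^2_{L^2(\mu_0)}\le C_d(NL_N)^{1/3}$. Finally,
$$
1\wedge|T_N-T^*|^2\le3\big(1\wedge|T_N-X_1|\big)+3|X_1-T_1|^2+3|T_1-T^*|^2,
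$$
with all maps evaluated at $X_0$. Take expectations and apply Theorem 3.1. ∎

### Proof of Theorem 3.4

**Step 1: the late steps.** For $k\ge1$, the $k$-th Euler map has Lipschitz constant at most
$$
1-\frac1{N-k}+\frac{N}{k(N-k)}=\frac{k+1}k .
$$
Let $G_j$ be the composition of steps $j,\dots,N-1$. An error $\epsilon_k/N$ made at step $k$ is amplified by at most $N/(k+1)$. Thus $|G_j(X_{t_j})-X_1|\le\sum_{k\ge j}\epsilon_k/(k+1)$, and
$$
\mathbb E|G_j(X_{t_j})-X_1|^2\le\frac{2NL_N}{j+1}.\tag{8}
$$
Taking $j=0$ settles the case $L_N=0$. Otherwise, put $\theta=d^{-5/4}\sqrt{L_N}$. We may assume $\theta\le1/(8d)$, since the claim is trivial for larger $\theta$. Set $j=\lfloor N\theta\rfloor$ and $s=\tau_j-1\le2\theta$. The right side of (8) is then at most $2L_N/\theta$.

**Step 2: the early steps.** Take $Z=X_0$. The $1$-Lipschitz maps $B_j$ and $(I+s\,\partial\Psi^*)^{-1}$ send $u_j$ and $U_j$, respectively, to the uniform variable $X_0$. Such maps do not increase volume, so $u_j$ and $U_j$ both have density at most one.

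Both variables lie in $[-2s,1+2s]^d$. Their total variation distance is therefore at most
$$
(1+4s)^d-1\le8ds\le16d\theta .
$$
Couple the two laws maximally and apply the two backward maps. We obtain uniform variables $X_0,X_0'$ and an event $A$ with $\mathbb P(A^c)\le16d\theta$. On $A$, the iterate $u_j$ started from $X_0$ equals $X_0'+sT^*(X_0')$. Hence, on $A$,
$$
T_N(X_0)=G_j\big((1-t_j)X_0'+t_jT^*(X_0')\big),\qquad |X_0-X_0'|\le3s\sqrt d\le6\theta\sqrt d .\tag{9}
$$

**Step 3: changing the starting point.** Apply Lemma 3.2 with $M=1$, $S=1+1/d$ and
$$
B=(I+\tfrac1d\partial\Psi^*)^{-1},\qquad V=X_0+\tfrac1dT^*(X_0),\qquad U=X_0'+\tfrac1dT^*(X_0').
$$
Monotonicity of $T^*$ gives $d|V-U|\ge|T^*(X_0)-T^*(X_0')|$. Taking $r=6\theta\sqrt d$, we obtain
$$
\mathbb E\big[1\wedge|T^*(X_0)-T^*(X_0')|\,;A\big]\le Cd^{5/2}\theta .
$$
Together with (8) and (9), this yields
$$
\mathcal E_N\le16d\theta+\frac{4L_N}\theta+Cd^{5/2}\theta\le Cd^{5/4}\sqrt{L_N}.\qquad∎
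$$
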